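\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}

\title{A Cube-Root Law for Maximal Leakage\\ in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistic of $n$ independent samples with sensitivity $1/n$ deviates from its mean by $\alpha$ with probability at most $2e^{-2\alpha^2n}$. Esposito, Gastpar and Issa showed that selecting the statistic by a procedure with maximal leakage $L$ multiplies this bound by at most $e^L$. Their approach protects up to linearly many adaptive queries. Differential privacy protects quadratically many, but its known guarantees then cease to be exponentially small in $n$.

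We determine how much of both can be had. Suppose an analyst asks a number of low-sensitivity queries between roughly $n$ and $n^2$, and also runs algorithms of total maximal leakage $L$ on the raw data. The best failure probability that any mechanism can achieve is $\exp(L-\Theta(\alpha^3n))$, until this reaches a constant. Exponential concentration therefore survives, but its exponent is cubic in the accuracy, and leakage costs an error of order $(L/n)^{1/3}$ in place of $(L/n)^{1/2}$.

The upper bound uses a relaxation of maximal leakage that still composes adaptively. The converse holds for every mechanism, with two rounds of queries and, for fixed $\alpha$, data points of $O(\log n)$ bits.
\end{abstract}

\section{Introduction}

A dataset is rarely used once. The outcome of one analysis suggests the next, and the usual concentration inequalities, which are proved for statistics fixed in advance, stop applying. This is one of the explanations offered for findings that fail to replicate~\cite{GL14}. Adaptive data analysis~\cite{DFH15a,HU14} asks which guarantees remain if the data are reached through a carefully designed mechanism.

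There are two main approaches. The first counts information. Extending the description-length bounds of~\cite{DFH15b}, Esposito, Gastpar and Issa~\cite{EGI19} proved that any event $E$ involving the sample $S$ and an outcome $Y$ satisfies
\begin{equation}\label{eq:egi}
\Prob(E)\le e^{\Le(S\to Y)}\max_y\Prob(S\in E_y).
\end{equation}
Here $E_y=\{x:(x,y)\in E\}$, and $\Le$ is maximal leakage. Combined with McDiarmid's inequality, this bounds the probability of an error $\alpha$ by $2\exp(L-2\alpha^2n)$, whatever procedures were used, as long as their leakages sum to $L$. However, an accurate answer to a general query leaks a constant amount, so the budget is spent after $O(n)$ queries.

The second approach adds noise and appeals to differential privacy. It supports about $\alpha^4n^2$ low-sensitivity queries~\cite{BNS16}. With $k$ queries, the best failure probability it is known to give is $\exp(-\Theta(\alpha^4n^2/k))$~\cite{DK22}, which is not exponentially small in $n$ when $k\gg n$. It also combines badly with the first approach: a short message about the data, followed by an approximately private algorithm, can reveal the whole sample~\cite{RRST16}.

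One would like the guarantee $\exp(L-\Omega(\alpha^2n))$ for as many queries as privacy supports. We show that no mechanism provides it, and we identify the guarantee that takes its place.

\subsection{Overview of Results}

Let $\beta^*(n,k,L,\alpha)$ be the smallest failure probability that a mechanism can guarantee when it must answer $k$ adaptive queries of sensitivity $1/n$ to accuracy $\alpha$, and the analyst may also extract maximal leakage $L$ from the sample (Definition~\ref{def:game}).

\begin{theorem*}[Theorem~\ref{thm:main} below]
There is an absolute constant $C$ such that, whenever $0<\alpha\le1/128$ and $Cn\alpha^{-2}\log^2(1/\alpha)\le k\le10^{-4}\alpha^4n^2$, every $L\ge0$ satisfies
\[
\tfrac13\min\bigl\{1,\exp(L-5248\,\alpha^3n)\bigr\}\ \le\ \beta^*(n,k,L,\alpha)\ \le\ \exp(L-\alpha^3n/27).
\]
\end{theorem*}

The case $L=0$ is already of interest. Fix a small $\alpha$ and let $n$ grow. The best error exponent $-\frac1n\log\beta^*$ has three phases:
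\begin{center}
\begin{tabular}{c|ccc}
number of queries & $k\ll n$ & $n\ll k\ll n^2$ & $k\gg n^2$\\ \hline
error exponent & $\Theta(\alpha^2)$ & $\Theta(\alpha^3)$ & $0$
\end{tabular}
\end{center}
The first phase follows from~\eqref{eq:egi} and the last from~\cite{SU15}. In the middle phase, the earlier bounds that we know of place the exponent only between $0$ and $O(\alpha^2)$.

For $L>0$ the theorem says that leakage forces an error of order $(L/n)^{1/3}$ (Corollary~\ref{cor:root}). For example, take $k=n^{3/2}$ and $L=n^{2/3}$. The queries alone can be answered with error $\tilde O(n^{-1/8})$, and the leakage alone causes error $O(n^{-1/6})$. Together they cause error $\Theta(n^{-1/9})$, which is larger than the sum.

For the upper bound we introduce the \emph{residual leakage} $\Le_s$. It measures what an outcome reveals beyond what could be predicted from the sample with a random fraction $s$ erased. At $s=1$ it is maximal leakage. It composes adaptively, and it satisfies the following form of~\eqref{eq:egi}.

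\begin{theorem*}[Theorem~\ref{thm:change} below]
If $S$ has independent coordinates, then
\[
\Prob(E)\le e^{\Le_s(S\to Y)}\Bigl(\max_y\Prob(S\in E_y)\Bigr)^s .
\]
\end{theorem*}

A query that is averaged over such erasures and then perturbed has residual leakage $O(1/n)$ at fixed accuracy. Averaging can shift its value by $s$, so we must take $s=O(\alpha)$. The exponent $s\cdot2\alpha^2$ is then cubic.

The converse shows that this loss is unavoidable. The analyst plants a decoding problem in the data, at a rate that lies below capacity by a fraction of order $\alpha$. With leakage $O(\alpha^3n)$, it can arrange that the sample decodes to a wrong codeword in one of many blocks, and the mechanism cannot tell which block this is. Accurate answers to a first batch of queries then expose the wrong codeword, which carries $\Theta(\alpha^2n)$ nats about the sample. The mechanism has thus been made to amplify the leak by a factor of order $1/\alpha$. A second batch converts this knowledge into an error.

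We do not optimize constants, and we do not determine the order of the exponent at the boundary $k=\Theta(n)$. All results are information-theoretic, with no restriction on running time.

\subsection{More Related Work}

Low-sensitivity queries were introduced to this setting by Bassily et al.~\cite{BNS16}. Dagan and Kur~\cite{DK22} used bounded noise to obtain the sample size $O(\sqrt{k\log(1/\alpha\beta)}/\alpha^2)$ for failure probability $\beta$. For the narrower class of statistical queries, Gribelyuk et al.~\cite{GLL26} recently obtained $(\sqrt k/\alpha+1/\alpha^2)\,\mathrm{polylog}(k/\alpha\beta)$. In both bounds the confidence term multiplies $\sqrt k$.

The closest relative of residual leakage is Blanc's average leave-many-out KL stability~\cite{Bla23}, which builds on Feldman and Steinke~\cite{FS18}. The idea of predicting an algorithm's output from a random subsample is theirs, and they use it to bound mutual information. Our condition holds pointwise, as maximal leakage does. Finner's inequality~\cite{Fin92} then bounds Sibson's mutual information, whose use for tail bounds is due to~\cite{EGI21}.

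Lower bounds against all mechanisms go back to Hardt and Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15}. We borrow their correlation tests and their use of keys stored in the data. At fixed accuracy their attacks need at least order $n^2$ queries, whereas ours needs $O(n)$. Rogers et al.~\cite{RRST16} used a short leak and an error-correcting code to break a specially constructed private algorithm. Nissim et al.~\cite{NSS18} proved lower bounds for mechanisms that must prevent the analyst from finding an overfitted statistic. We need no such requirement, because Shamir's secret sharing~\cite{Sha79} lets us turn an overfitted statistic into a wrong answer.

\subsection{Outline}

Section~\ref{sec:setting} describes the model and defines residual leakage. Section~\ref{sec:main} contains the upper bound, the converse and their consequences, followed by comparisons with differential privacy, mutual information and max-information. Appendix~\ref{app:tools} lists the tools we use, Appendix~\ref{app:attack} proves the converse, and Appendix~\ref{app:props} proves the properties of residual leakage.

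\section{Problem setting}\label{sec:setting}

\subsection{Adaptive Data Analysis}

Throughout, $n\ge2$, the domain $\X$ is finite and logarithms are natural. A \emph{query} is a function $f:\X^n\to\mathbb R$ that changes by at most $1/n$ when one coordinate changes. Its value on a distribution $P$ over $\X$ is $f(P)=\E f(S')$, where $S'\sim P^n$.

\begin{definition}\label{def:game}
A \emph{mechanism} is a randomized interactive algorithm that holds $S\sim P^n$, does not know $P$, and answers each query $f_t$ with a real number $a_t$.

A \emph{$(k,L)$-analyst} may depend on $P$. It takes a bounded number of steps, each chosen in view of all earlier outcomes. In each step it either submits a query or runs an algorithm with finitely many outputs directly on $S$. On every run it submits at most $k$ queries, and the maximal leakages of the algorithms it runs sum to at most $L$.

The mechanism \emph{fails} if $|a_t-f_t(P)|>\alpha$ for some $t$. We define
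\[
\beta^*(n,k,L,\alpha)=\sup_{\X}\ \inf_{\text{mechanism}}\ \sup_{P,\ (k,L)\text{-analyst}}\Prob(\text{the mechanism fails}).
\]
\end{definition}

For $L=0$ this is the model of~\cite{BNS16}. The additional algorithms describe work that bypasses the mechanism, such as preprocessing or model selection, and they are accounted for as in~\cite{EGI19}.

\subsection{Maximal Leakage and Residual Leakage}

Let $Y$ take finitely many values, with conditional law $W(y|x)$ given $S=x$. Its maximal leakage~\cite{IWK20} is
\[
\Le(S\to Y)=\log\sum_y\max_{x\in\operatorname{supp}S}W(y|x).
\]
This is at most the logarithm of the number of outputs. It is also the least $\Lambda$ such that $W(y|x)\le e^\Lambda Q(y)$ on the support of $S$, for some distribution $Q$. We relax this by letting $Q$ see most of the data.

For $s\in(0,1]$, let $T\subseteq[n]$ omit each index independently with probability $s$, and write $x_T=(x_i)_{i\in T}$.

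\begin{definition}\label{def:residual}
The \emph{residual leakage} $\Le_s(S\to Y)$ is the least $\Lambda$ for which there are conditional distributions $Q_T(y|x_T)$, one for each $T\subseteq[n]$, such that
\begin{equation}\label{eq:def}
W(y|x)\le\exp\bigl(\Lambda+\E_T\log Q_T(y|x_T)\bigr)\qquad\text{for all $y$ and all $x\in\operatorname{supp}S$.}
\end{equation}
\end{definition}

The minimum exists by compactness, and it depends on the law of $S$ only through its support.

\begin{lemma}\label{lem:props}
Residual leakage has the following properties.
\begin{enumerate}
\item $\Le_s(S\to Y)\le\Le(S\to Y)$, with equality for $s=1$.
\item (Post-processing.) If $S-Y-Y'$ is a Markov chain, then $\Le_s(S\to Y')\le\Le_s(S\to Y)$.
\item (Adaptive composition.) Suppose algorithms are run on $S$ in sequence, each chosen from the outputs of the previous ones. If their residual leakages sum to at most $\Lambda$ on every run, then the whole transcript has residual leakage at most $\Lambda$.
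\end{enumerate}
\end{lemma}

The advantage over maximal leakage is that noisy answers are cheap. Fix an element of $\X$, and let $x^T$ be $x$ with every coordinate outside $T$ replaced by that element. Let $Z$ have density
\[
\phi(z)=\cos^2(\pi z/2)\,\mathbf 1\{|z|\le1\},
\]
the classical density of least Fisher information on $[-1,1]$.

\begin{lemma}\label{lem:noise}
Let $f$ be a query, $\sigma>0$ and $ns\ge3$. Let $Y$ be $\E_Tf(S^T)+\sigma Z$, rounded to a fixed uniform grid. Then
\[
\Le_s(S\to Y)\le\frac{57s}{n\sigma^2}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:props}.

\section{Main Results}\label{sec:main}

\subsection{Low residual leakage implies low generalization error}

\begin{theorem}\label{thm:change}
Let $S$ have independent coordinates. For every event $E$ and every $s\in(0,1]$,
\[
\Prob\bigl((S,Y)\in E\bigr)\le e^{\Le_s(S\to Y)}\Bigl(\max_y\Prob(S\in E_y)\Bigr)^s .
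\]
\end{theorem}

\begin{proof}
The case $s=1$ is~\eqref{eq:egi}. Otherwise let $\lambda=1/(1-s)$ and $\Lambda=\Le_s(S\to Y)$, and let $p(T)$ be the probability of the set $T$. For each index $i$, the weights $\lambda p(T)$ of the sets containing $i$ sum to $1$. By~\eqref{eq:def}, Finner's inequality and the AM--GM inequality,
\[
\bigl(\E W(y|S)^\lambda\bigr)^{1/\lambda}
\le e^\Lambda\prod_T\bigl(\E Q_T(y|S_T)\bigr)^{p(T)}
\le e^\Lambda\sum_Tp(T)\,\E Q_T(y|S_T).
\]
Summing over $y$ gives
\begin{equation}\label{eq:sibson}
\sum_y\bigl(\E W(y|S)^\lambda\bigr)^{1/\lambda}\le e^\Lambda .
\end{equation}
The theorem follows, since by H\"older's inequality
\begin{equation}\label{eq:holder}
\Prob(E)=\sum_y\E\bigl[W(y|S)\mathbf 1\{S\in E_y\}\bigr]
\le\sum_y\bigl(\E W(y|S)^\lambda\bigr)^{1/\lambda}\,\Prob(S\in E_y)^s .
\end{equation}
\end{proof}

\begin{theorem}\label{thm:upper}
If $0<\alpha\le1$ and $1\le k\le10^{-4}\alpha^4n^2$, then $\beta^*(n,k,L,\alpha)\le\exp(L-\alpha^3n/27)$.
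\end{theorem}

\begin{proof}
Take $s=\alpha/3$ and $\sigma=\alpha/4$. The mechanism answers $f$ with $\E_Tf(S^T)+\sigma Z$, using fresh noise, and rounds to the nearest multiple of $\alpha/6$. Since $|\E_Tf(S^T)-f(S)|\le s$, the answer is always within $\alpha/3+\alpha/4+\alpha/12=2\alpha/3$ of $f(S)$.

We may fix the analyst's coins, so that the transcript $Y$ determines the queries. We have $\alpha^2n\ge100\sqrt k$, and in particular $ns\ge3$. Lemmas~\ref{lem:props} and~\ref{lem:noise} give $\Le_s(S\to Y)\le L+304k/(\alpha n)$.

Failure implies the event $E$ that $|f_t(S)-f_t(P)|>\alpha/3$ for some $t$. By McDiarmid's inequality, $\Prob(S\in E_y)\le2ke^{-2\alpha^2n/9}$ for every $y$. Theorem~\ref{thm:change} now yields
\[
\Prob(E)\le\exp\Bigl(L+\frac{304k}{\alpha n}+\frac\alpha3\log(2k)-\frac{2\alpha^3n}{27}\Bigr).
\]
Since $\log(2k)\le1.05\sqrt k$, the two middle terms sum to at most $(0.0304+0.0035)\alpha^3n<\alpha^3n/27$.
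\end{proof}

Equivalently, $n=O\bigl(\sqrt k/\alpha^2+(L+\log(1/\beta))/\alpha^3\bigr)$ samples suffice for failure probability $\beta$. The mechanism keeps no state and needs to know neither $L$ nor $\beta$.

\subsection{The cubic exponent cannot be improved}

In the converse, a parameter $\gamma$ trades leakage against the number of queries.

\begin{theorem}\label{thm:attack}
There is an absolute constant $C_0$ with the following property. Suppose that $0<128\alpha\le\gamma\le1$ and
\[
\gamma^2\alpha^2n\ge C_0\log n,\qquad k\ge C_0\,\gamma^{-4}\alpha^2n\log^2(1/\alpha).
\]
Then there is a domain with $\log|\X|\le C_0\gamma^{-4}\log^2(1/\alpha)\log n$ on which, for every $L\ge0$, every mechanism fails with probability at least
\[
\tfrac13\min\bigl\{1,\exp(L-41\gamma\alpha^2n)\bigr\}
\]
for some $P$ and some $(k,L)$-analyst. The analyst runs one algorithm on $S$ and then submits two batches of queries.
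\end{theorem}

The proof is in Appendix~\ref{app:attack}. The smallest admissible $\gamma$ matches Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $0<\alpha\le1/128$ and $Cn\alpha^{-2}\log^2(1/\alpha)\le k\le10^{-4}\alpha^4n^2$, every $L\ge0$ satisfies
\[
\tfrac13\min\bigl\{1,\exp(L-5248\,\alpha^3n)\bigr\}\le\beta^*(n,k,L,\alpha)\le\exp(L-\alpha^3n/27).
\]
\end{theorem}

\begin{proof}
The hypothesis implies $\alpha^6n\ge C$, and hence $\alpha^4n\ge C^{2/3}n^{1/3}$. If $C$ is large, Theorem~\ref{thm:attack} therefore applies with $\gamma=128\alpha$. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

For fixed $\alpha$, this covers every sequence with $k/n\to\infty$ and $k/n^2\to0$, which is the middle phase in the table of the introduction.

For comparison, let $k=o(n)$. Rounding $f(S)$ to a multiple of $\epsilon$ leaks at most $\log(2+1/\epsilon)$ per query. By~\eqref{eq:egi}, the exponent is then at least $2(\alpha-\epsilon)^2$ for every $\epsilon\in(0,\alpha)$. It is $O(\alpha^2)$ even for one query, because two coins with biases $1/2\pm2\alpha$ cannot be distinguished with error probability below $\frac14(1-16\alpha^2)^n$.

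\begin{corollary}[Cube-root law]\label{cor:root}
Let $n$ be sufficiently large, $k\ge(n\log n)^{4/3}$ and $k^{3/4}/\sqrt n\le L\le n$. Then, with absolute implied constants,
\[
\inf\{\alpha:\beta^*(n,k,L,\alpha)\le1/4\}=\Theta\bigl((L/n)^{1/3}\bigr).
\]
\end{corollary}

\begin{proof}
Put $\gamma=(L/n)^{1/3}$, so that $\gamma^4n^2\ge k$. For $\alpha=10\gamma\le1$, Theorem~\ref{thm:upper} gives $\beta^*\le e^{-36L}\le1/4$. For $\alpha\ge1$ the answer $f(S)$ never fails.

Now let $\alpha=c\gamma$ for a small constant $c$. Then $\gamma^2\alpha^2n\ge c^2k/n\ge C_0\log n$ for large $n$. Also $n\gamma^{-2}\log^2n\le n^2k^{-1/2}\log^2n\le k$, so the condition on $k$ in Theorem~\ref{thm:attack} holds. Finally $41\gamma\alpha^2n=41c^2L\le L$. Hence $\beta^*\ge1/3$.
\end{proof}

For fixed $\alpha$ the domain in Theorem~\ref{thm:attack} has size polynomial in $n$. On such a domain, the median mechanism analyzed in~\cite{DFH15b} answers polynomially many \emph{statistical} queries to any fixed empirical accuracy, with a transcript of polylogarithmic description length. By~\eqref{eq:egi}, those queries keep the exponent $2\alpha^2$. The cubic law therefore separates low-sensitivity queries from statistical ones on the same domain.

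\subsection{Residual Leakage and Differential Privacy}

An $\epsilon$-differentially private algorithm has maximal leakage at most $\epsilon n$~\cite{EGI19}. After a random erasure, its residual leakage is quadratic in $\epsilon$.

\begin{lemma}\label{lem:dp}
Let $\A$ be $\epsilon$-differentially private with $\epsilon\le1$, and let $Y=\A(S^T)$ for a fresh $T$ that is not disclosed. Then $\Le_s(S\to Y)\le sn\epsilon^2$.
\end{lemma}

The proof is in Appendix~\ref{app:props}. Suppose that such algorithms, with parameters $\epsilon_1,\epsilon_2,\dots$, are interleaved in any order with algorithms of total maximal leakage $L$. Lemma~\ref{lem:props} and Theorem~\ref{thm:change} give
\[
\Prob(E)\le\exp\Bigl(L+sn\sum_j\epsilon_j^2\Bigr)\Bigl(\max_y\Prob(S\in E_y)\Bigr)^s .
\]
The privacy parameters thus add in squares, as in advanced composition, even after a leak. This is consistent with the counterexample of~\cite{RRST16}, in which the private algorithm receives the intact sample.

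\subsection{Residual Leakage and Mutual Information}

Sibson's mutual information of order $\lambda>1$ is
\[
I_\lambda(S;Y)=\frac\lambda{\lambda-1}\log\sum_y\bigl(\E W(y|S)^\lambda\bigr)^{1/\lambda}.
\]
It interpolates between mutual information ($\lambda\to1$) and maximal leakage ($\lambda\to\infty$), and a bound at a higher order gives a stronger tail bound~\cite{EGI21}. Our results locate the highest order that an accurate mechanism can control.

Fix $\epsilon\in(0,1/256]$ and a sequence with $n\ll k\ll n^2$. Consider mechanisms that have finitely many possible answers to each query $f$ and always answer within $\epsilon$ of $f(S)$. Call $\lambda$ \emph{attainable} if such mechanisms can keep $I_\lambda(S;Y)=o(n)$ for the transcript $Y$, uniformly over domains, distributions and deterministic $(k,0)$-analysts.

\begin{corollary}
The order $\lambda$ is attainable if $1-1/\lambda<\epsilon$. It is not attainable if $1-1/\lambda>21000\,\epsilon$.
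\end{corollary}

\begin{proof}
Let $s=1-1/\lambda$. By~\eqref{eq:sibson}, $I_\lambda\le\Le_s/s$. If $s<\epsilon$, use Lemma~\ref{lem:noise} with $\sigma$ and the grid width both equal to $(\epsilon-s)/2$. This gives $I_\lambda\le57k/(n\sigma^2)=o(n)$.

Conversely, suppose that $\lambda$ is attainable. Then~\eqref{eq:holder} and McDiarmid's inequality give $\beta^*(n,k,0,2\epsilon)\le\exp(o(n)-2s\epsilon^2n)$. Theorem~\ref{thm:main} forces $2s\epsilon^2\le5248(2\epsilon)^3$.
\end{proof}

For small $\epsilon$, the critical order is therefore $1+\Theta(\epsilon)$.

\subsection{Residual Leakage and Max-Information}

Apply Theorem~\ref{thm:change} to the event $W(y|x)\ge e^t\,\Prob(Y=y)$. By Markov's inequality its fibers have probability at most $e^{-t}$. For the $\beta$-approximate max-information of~\cite{DFH15b}, this gives
\[
I_\infty^\beta(S;Y)\le\frac{\Le_s(S\to Y)+\log(1/\beta)}s .
\]
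At $s=1$ this is the comparison proved in~\cite{EGI19}. Independence of the coordinates is used only in Theorem~\ref{thm:change}, and not in composition. This is why the order of the algorithms does not matter for residual leakage, although it does for max-information bounds that hold only for product distributions~\cite{RRST16}.

\appendix

\section{Definitions and Tools}\label{app:tools}

An algorithm $\A$ is \emph{$\epsilon$-differentially private} if $\Prob(\A(x)=y)\le e^\epsilon\,\Prob(\A(x')=y)$ for all $y$ and all $x,x'$ that differ in one coordinate.

\paragraph{McDiarmid's inequality~\cite{McD89}.}
If a function $g$ of $n$ independent variables changes by at most $c$ when one of them changes, then $\Prob(g-\E g\ge t)\le\exp(-2t^2/(nc^2))$ for $t\ge0$.

\paragraph{Finner's inequality~\cite{Fin92}.}
Let $S$ have independent coordinates. For each $T\subseteq[n]$, let $g_T\ge0$ be a function of $S_T$ and let $w_T\ge0$. If $\sum_{T\ni i}w_T\le1$ for every $i$, then $\E\prod_Tg_T^{w_T}\le\prod_T(\E g_T)^{w_T}$.

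\paragraph{Binomial tails.}
Let $\Gamma(t)=\int_0^t\operatorname{artanh}(u)\,du$ for $t\in[0,1)$. Then $\Gamma'(t)\ge t$ and $\Gamma(t)\le t^2$. Let $\Sigma_j$ be a sum of $j\le n$ fair signs. The Chernoff bound and the method of types give, for $0\le t<1-2/n$,
\begin{equation}\label{eq:binomial}
\Prob(\Sigma_j\ge tn)\le e^{-n\Gamma(t)},\qquad
\Prob(\Sigma_n\ge tn)\ge\frac{e^{-n\Gamma(t+2/n)}}{n+1}.
\end{equation}

\paragraph{Lipschitz extension.}
Let $g:U\to[-A,A]$ be $(1/n)$-Lipschitz on a nonempty subset $U$ of a finite metric space. It extends to the whole space with the same Lipschitz constant and the same bound: take $\min_{u\in U}\{g(u)+\operatorname{dist}(\cdot,u)/n\}$ and clip to $[-A,A]$.

\section{Proof of Theorem~\ref{thm:attack}}\label{app:attack}

We use the parameters
\begin{gather*}
\eta=8\alpha,\qquad h=\gamma\alpha n,\qquad\nu=\gamma^2\alpha^2n,\qquad
\kappa=\frac{64\eta n\log(1/\alpha)}{h^2},\\
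\omega=\frac1{16\alpha\kappa n}=\frac{\gamma^2}{8192\log(1/\alpha)},\qquad
D=\lceil640/\omega^2\rceil,\qquad M=100D,\\
q=\bigl\lceil n^2e^{n\Gamma(\eta-4h/n+2/n)}\bigr\rceil,\qquad m=\lceil4D\log(2Mq)\rceil .
\end{gather*}
The assumption $128\alpha\le\gamma\le1$ says that $2\eta^2n\le h\le\eta n/8$. We take $C_0$ large. Then $\nu\ge C_0\log n$ implies that $n$ is large, $h\ge4$, $\alpha,\gamma\ge n^{-1/2}$, $M\le n^3$ and $\log(2Mq)\le65\alpha^2n$. The analyst will ask at most $2m+D=O(D\alpha^2n)$ queries, which is at most $k$.

\subsection{A decoding problem near capacity}

There are $M$ \emph{blocks}, each with $q$ \emph{candidates}. A \emph{row} is a vector of signs indexed by $(v,c)\in[M]\times[q]$. For $\mu\in[q]^M$, let $\mathcal D_\mu$ be the law of a row with independent entries, in which the entry $(v,c)$ has mean $\eta$ if $c=\mu_v$ and mean $0$ otherwise.

An \emph{array} $z$ consists of $n$ rows. The \emph{score} of a candidate on a set of rows is the sum of its entries in those rows. A \emph{winner} of a block is a candidate whose score is strictly the largest in that block. Unless stated otherwise, scores and winners refer to all $n$ rows. When every block has a winner, $w(z)\in[q]^M$ denotes the vector of winners. We need two properties of arrays.

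\begin{itemize}
\item $z$ is \emph{stable} if, for every set $R$ of at most $\eta n$ rows, all but at most $\kappa|R|$ blocks have a winner that remains the winner when $R$ is deleted. Taking $R=\emptyset$ shows that $w(z)$ is then defined.
\item $z$ is \emph{close} if every block $v$ has a winner with score at least $\eta n-h$, and its lead $g_v(z)$ over the runner-up is at most $5h$. Ties for runner-up are broken by index.
\end{itemize}

\begin{lemma}\label{lem:decode}
For every $\mu$, with probability at least $1-10^{-4}$, an array $z\sim\mathcal D_\mu^n$ is stable and close and satisfies $w(z)=\mu$.
\end{lemma}

\begin{proof}
Since $\Gamma'(t)\ge t$ and $\eta-4h/n\ge\eta/2$,
\begin{equation}\label{eq:false}
qe^{-n\Gamma(\eta-3h/n)}\le2n^2e^{-(h-2)\eta/2}\le2n^2e^{-2\nu}\le1 .
\end{equation}
Consider the following events, each required to hold in every block $v$.
\begin{enumerate}
\item[(a)] The score of $\mu_v$ is within $h$ of $\eta n$.
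\item[(b)] Every other candidate has score below $\eta n-3h$.
\item[(c)] Some other candidate has score at least $\eta n-4h$.
\end{enumerate}
By McDiarmid's inequality, \eqref{eq:binomial} and~\eqref{eq:false}, they fail with probabilities at most $2Me^{-\nu/2}$, $2Mn^2e^{-2\nu}$ and $Me^{-n/4}$, respectively. These sum to less than $10^{-5}$. Together the three events imply that $z$ is close and $w(z)=\mu$.

Fix a set $R$ of $r\le\eta n$ rows. Call block $v$ \emph{exposed} if either $\mu_v$ has score at least $h$ on $R$, or some other candidate has score at most $-h$ on $R$ and at least $\eta n-2h$ outside $R$. Suppose that (a) and (b) hold and that $v$ is not exposed. Then, outside $R$, the candidate $\mu_v$ scores above $\eta n-2h$ and all others score below $\eta n-2h$. So $\mu_v$ remains the winner.

No block is exposed if $r<h$. Let $r\ge h$. We have $\eta r\le h/2$, and the rows inside and outside $R$ are independent. A given block is therefore exposed with probability at most
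\[
e^{-h^2/(8r)}+qe^{-n\Gamma(\eta-2h/n)}e^{-h^2/(2r)}\le2e^{-h^2/(8\eta n)}.
\]
Moreover $h^2/(16\eta n)\ge\nu\ge\log(2M)$. As the blocks are independent, the probability that at least $j$ of them are exposed is at most
\[
\bigl(2Me^{-h^2/(8\eta n)}\bigr)^j\le e^{-jh^2/(16\eta n)}.
\]
For $j>\kappa r$ this is at most $\alpha^{4r}$. The number of sets of size $r$ is at most $(en/h)^r\le\alpha^{-2r}$. Hence some $R$ exposes more than $\kappa|R|$ blocks with probability at most $\sum_{r\ge1}\alpha^{2r}<7\cdot10^{-5}$.
\end{proof}

\subsection{Queries that depend on the winners}

\begin{lemma}\label{lem:signs}
There are vectors $b(v,c)\in\{\pm1\}^m$, for $(v,c)\in[M]\times[q]$, with the following properties.
\begin{enumerate}
\item[(i)] Any two of them, with distinct indices, have inner product at most $m/4$.
\item[(ii)] For every $u\in[-\pi,\pi]^m$, fewer than $D$ indices $(v,c)$ satisfy $|\langle u,b(v,c)\rangle|\ge\omega m/4$.
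\end{enumerate}
\end{lemma}

\begin{proof}
Choose all entries independently and uniformly. Property (i) fails with probability at most $(Mq)^2e^{-m/32}<1/2$.

A fixed signed sum of $D$ of the vectors has expected $\ell_1$ norm at most $m\sqrt D$. By McDiarmid's inequality, its norm exceeds $2m\sqrt D$ with probability at most $e^{-m/2}$. There are at most $(2Mq)^D$ such sums, and $(2Mq)^De^{-m/2}<1/2$. So some choice satisfies (i) and keeps all these norms at most $2m\sqrt D$.

If (ii) failed for this choice, summing $D$ of the inner products with suitable signs would give $D\omega m/4\le2\pi m\sqrt D$. This means $D\le64\pi^2/\omega^2$, contradicting the choice of $D$.
\end{proof}

Fix such vectors. For $t\in[m]$ and $\mu\in[q]^M$, define the phase
\[
\Phi_t(\mu)=\omega\sum_{v=1}^Mb_t(v,\mu_v),
\]
and on stable arrays set
\[
F_t(z)=4\alpha\cos\Phi_t(w(z)),\qquad F'_t(z)=4\alpha\sin\Phi_t(w(z)).
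\]
These functions are $(1/n)$-Lipschitz in the number of differing rows. To see this, let two stable arrays differ in $r$ rows. If $r>\eta n$, their values differ by at most $8\alpha<r/n$. If $r\le\eta n$, deleting those rows makes the arrays equal, so their winners differ in at most $2\kappa r$ blocks. The phases then differ by at most $4\omega\kappa r$, and the values by at most $16\alpha\omega\kappa r=r/n$.

We extend $F_t$ and $F'_t$ to all arrays as $(1/n)$-Lipschitz functions with values in $[-4\alpha,4\alpha]$.

\subsection{The distribution and the analyst}

Let $\F$ be the field whose size is the least power of two exceeding $10^5n^2$. Call its $N=|\F|-1$ nonzero elements \emph{tags}. The domain is
\[
\X=(\F\setminus\{0\})\times\{\pm1\}^M\times\F^D,
\]
so $\log|\X|=O(D\log n)$, as claimed. For each tag $i$, draw a \emph{mask} $\xi_i\in\{\pm1\}^M$ and a \emph{pad} $\rho_i\in\F^D$, all independently and uniformly. Let $P$ be uniform on the $N$ points $(i,\xi_i,\rho_i)$. It suffices to bound the failure probability on average over this choice of $P$. Let $J=(i_1,\dots,i_n)$ be the tags of the sample.

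\paragraph{The leak.}
The analyst draws $K=\lfloor e^L\rfloor$ independent \emph{tables}. A table consists of a uniform $\mu\in[q]^M$ and, given $\mu$, an independent row $z_i\sim\mathcal D_\mu$ for every tag $i$. Write $z_J$ for the array $(z_{i_1},\dots,z_{i_n})$.

For a close array $z$, let $w^{(v)}(z)$ be $w(z)$ with the winner of block $v$ replaced by its runner-up. Let $\theta=\operatorname{artanh}\eta$. The analyst runs the following algorithm on $S$. For each table, if $z_J$ is close and $\mu=w^{(v)}(z_J)$ for some $v$, the algorithm accepts the table with probability
\[
\exp\bigl(\theta(g_v(z_J)-5h)\bigr)\le1,
\]
using independent coins. Otherwise it rejects the table. It outputs the index of the first accepted table, or $1$ if there is none. Its maximal leakage is at most $\log K\le L$.

From now on, $(\mu,(z_i))$ denotes the selected table.

\paragraph{The first batch.}
Define the \emph{masked table} by $\tilde z_i(v,c)=\xi_i(v)z_i(v,c)$. It assigns to each point $(i,\xi,\rho)\in\X$ the row with entries $\xi(v)\tilde z_i(v,c)$, and hence assigns an array to each dataset. On the support of $P$, the point with tag $i$ is assigned $z_i$. The analyst submits the $2m$ queries that evaluate $F_t$ and $F'_t$ on this array. They depend only on the masked table.

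Let $a_t$ and $a'_t$ be the answers, and let $\psi_t$ be the polar angle of $(a_t,a'_t)$, taken to be $0$ at the origin. Let $u_t\in(-\pi,\pi]$ be congruent to $\psi_t-\Phi_t(\mu)$ modulo $2\pi$. The analyst forms the list
\[
\mathcal C=\{(v,c):\langle u,b(v,c)\rangle\ge\omega m/2\}.
\]
By Lemma~\ref{lem:signs}, $|\mathcal C|<D$.

\paragraph{The second batch.}
Fix a set $H$ containing exactly half of $\F$, and let $d=\lfloor(1-7\alpha)n/2\rfloor$. For the $j$-th pair $(v,c)$ in $\mathcal C$, let $B_j=\{i:z_i(v,c)=-1\}$. The analyst draws a uniform polynomial $p_j$ over $\F$ of degree at most $d$, and sets $\tilde p_j(i)=p_j(i)+\rho_i(j)$ for $i\in B_j$.

For a dataset $x$ and a polynomial $p$, let $A_j(p,x)$ count the distinct tags $i\in B_j$ for which $x$ contains a point $(i,\xi,\rho)$ with $\tilde p_j(i)-\rho(j)=p(i)$. The analyst submits
\[
f_j(x)=\frac1n\ \max_{\deg p\le d,\ p(0)\in H}\bigl(A_j(p,x)-d\bigr)_+ .
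\]
This function has sensitivity $1/n$, and it is determined by $j$, $B_j$ and $\tilde p_j$.

Two distinct polynomials of degree at most $d$ agree on at most $d$ tags. Also, a fresh sample contains on average at least $n|B_j|/N-n^2/(2N)$ distinct tags of $B_j$. Therefore
\begin{equation}\label{eq:secret}
f_j(P)=0\quad\text{if }p_j(0)\notin H,\qquad
f_j(P)\ge\frac{|B_j|}N-\frac n{2N}-\frac dn\quad\text{if }p_j(0)\in H.
\end{equation}

\subsection{Analysis}

Let $G$ be the event that the tags in $J$ are distinct and some table is accepted.

\paragraph{Step 1: the probability of $G$.}
Fix distinct tags $J$. For a single table, the joint law $\Pi(\mu,z)$ of $(\mu,z_J)$ is proportional to $\exp\bigl(\theta\sum_v\text{score of }\mu_v\bigr)$. For a close array $z$ we thus have $\Pi(w^{(v)}(z),z)=\Pi(w(z),z)e^{-\theta g_v(z)}$, and so
\begin{equation}\label{eq:swap}
\Prob\bigl(z_J=z,\ \mu=w^{(v)}(z),\ \text{accept}\bigr)=\Pi(w(z),z)\,e^{-5\theta h}.
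\end{equation}
Sum over $v$ and over close $z$. By Lemma~\ref{lem:decode}, a table is accepted with probability at least $0.99Me^{-5\theta h}$.

We have $5\theta h\le41\gamma\alpha^2n$ and $KM\ge50e^L$, and the tags are distinct with probability at least $1-10^{-5}$. Since the tables are independent,
\begin{equation}\label{eq:G}
\Prob(G)\ge0.99\min\bigl\{1,\exp(L-41\gamma\alpha^2n)\bigr\}.
\end{equation}

For the rest of the proof we condition on $G$. Write $w=w(z_J)$, and let $V$ be the block in which $\mu$ and $w$ differ. Given $(J,z_J,V)$, the rows with tags outside $J$ are still independent with law $\mathcal D_\mu$, and all masks and pads are still independent and uniform.

\paragraph{Step 2: the mechanism cannot locate $V$.}
The right side of~\eqref{eq:swap} does not depend on $v$. Hence $V$ is uniform on $[M]$ and independent of $(J,z_J)$.

During the first batch the mechanism sees at most its sample and the masked table. The masked rows with tags in $J$ are determined by $z_J$ and the masks in the sample. For a tag $i$ outside $J$, each block of $z_i$ has only one biased entry, so multiplying the block by the unseen sign $\xi_i(v)$ makes it exactly uniform, whatever $\mu$ is. It follows that $V$ is independent of $z_J$ and the first batch of answers, taken jointly.

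Let $e_t\in(-\pi,\pi]$ be congruent to $\psi_t-\Phi_t(w)$ modulo $2\pi$. The pair $(e,w)$ is independent of $V$. By Lemma~\ref{lem:signs}(ii), with probability at least $1-D/M=0.99$,
\begin{equation}\label{eq:uncancelled}
|\langle e,b(V,w_V)\rangle|<\omega m/4 .
\end{equation}

\paragraph{Step 3: the distribution behaves as intended.}
With probability at least $1-2\cdot10^{-5}$, a fresh sample has distinct tags that avoid $J$. In that case, averaged over the rows outside $J$, its array has law $\mathcal D_\mu^n$. By Lemma~\ref{lem:decode}, its array is therefore stable with winners $\mu$, except with probability $1.2\cdot10^{-4}$.

By Markov's inequality, with probability at least $0.988$ the table is such that this exception has conditional probability at most $0.01$. For such a table,
\begin{equation}\label{eq:population}
|F_t(P)-4\alpha\cos\Phi_t(\mu)|\le0.08\alpha,\qquad
|F'_t(P)-4\alpha\sin\Phi_t(\mu)|\le0.08\alpha\qquad\text{for all }t,
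\end{equation}
where $F_t(P)$ and $F'_t(P)$ denote the values on $P$ of the submitted queries.

Let $B^*=\{i:z_i(V,w_V)=-1\}$. Since $w_V\ne\mu_V$, each tag outside $J$ lies in $B^*$ independently with probability $1/2$. We have $n/(2N)\le\alpha/4$ and $N\alpha^2\ge400$. By Chebyshev's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:half}
|B^*|/N\ge(1-\alpha)/2 .
\end{equation}
Thus \eqref{eq:uncancelled}, \eqref{eq:population} and~\eqref{eq:half} hold together with probability at least $0.96$. Assume that they do. Assume also that all answers in the first batch are $\alpha$-accurate, since otherwise the mechanism has already failed.

\paragraph{Step 4: accurate answers expose the false winner.}
By~\eqref{eq:population}, the point $(a_t,a'_t)$ is within distance $1.08\sqrt2\,\alpha<2\alpha$ of $4\alpha(\cos\Phi_t(\mu),\sin\Phi_t(\mu))$. Hence $|u_t|\le\pi/6$. The phases $\Phi_t(w)$ and $\Phi_t(\mu)$ differ by at most $2\omega$, so reduction modulo $2\pi$ does not affect the difference $u_t-e_t$. That is,
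\[
u=e+\omega\bigl(b(V,w_V)-b(V,\mu_V)\bigr).
\]
By~\eqref{eq:uncancelled} and Lemma~\ref{lem:signs}(i),
\[
\langle u,b(V,w_V)\rangle\ge-\frac{\omega m}4+\omega m-\frac{\omega m}4=\frac{\omega m}2 .
\]
So $(V,w_V)\in\mathcal C$, and $B^*=B_j$ for its index $j$ in the list.

\paragraph{Step 5: the query $f_j$ cannot be answered.}
Since $z_J$ is close, $w_V$ has score at least $\eta n-h\ge7\alpha n$. The sample therefore contains at most $d$ tags of $B_j$.

Condition on all the randomness except the polynomials and the pads with tags outside $J$. This determines $j$ and all the events considered so far, none of which involves the excepted variables. Condition further on all the encrypted values $\tilde p_{j'}(i)$. The mechanism's answers to the second batch are now determined too.

The encrypted values with tags outside $J$ are masked by independent uniform pads. Those with tags in $J$ reveal $p_j$ at no more than $d$ nonzero points. As $p_j$ is a uniform polynomial of degree at most $d$, independent of the other polynomials, $p_j(0)$ is still uniform on $\F$.

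By~\eqref{eq:secret} and~\eqref{eq:half}, we have $f_j(P)=0$ with conditional probability $1/2$, and otherwise
\[
f_j(P)\ge\frac{1-\alpha}2-\frac\alpha4-\frac{1-7\alpha}2>2\alpha .
\]
No answer is $\alpha$-accurate in both cases, so the mechanism fails with conditional probability at least $1/2$. Altogether it fails with probability at least $0.48\,\Prob(G)$, and~\eqref{eq:G} completes the proof.\qed

\section{Residual Leakage properties}\label{app:props}

\begin{proof}[Proof of Lemma~\ref{lem:props}]
For the first property, take every $Q_T(y|x_T)$ proportional to $\max_{x'\in\operatorname{supp}S}W(y|x')$. When $s=1$ the set $T$ is empty, and the two definitions coincide.

For the second, let $W'(y'|y)$ be the post-processing and $p(T)$ the probability of $T$. H\"older's inequality gives
\[
\sum_yW'(y'|y)\prod_TQ_T(y|x_T)^{p(T)}\le\prod_T\Bigl(\sum_yW'(y'|y)Q_T(y|x_T)\Bigr)^{p(T)}.
\]
So the post-processed $Q_T$ satisfy~\eqref{eq:def} with the same $\Lambda$.

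For the third, the transcript has conditional law $\prod_jW_j(y_j|x,y_{<j})$. For each history $y_{<j}$, choose optimal distributions $Q_{j,T}(y_j|x_T,y_{<j})$ in~\eqref{eq:def}. Their product over $j$ is a conditional distribution of the transcript given $x_T$. Multiplying the inequalities~\eqref{eq:def} along the transcript proves the claim.
\end{proof}

The two remaining proofs use the following observation. Suppose that $g(T)$ changes by at most $c$ when one index is added to or removed from $T$. Reveal the indicators $\chi_i=\mathbf 1\{i\notin T\}$ in order. Then
\begin{equation}\label{eq:martingale}
g(T)-\E g(T)=\sum_{i=1}^nc_i(\chi_i-s),
\end{equation}
where $c_i$ depends only on $\chi_1,\dots,\chi_{i-1}$ and $|c_i|\le c$. Moreover $\E|\chi_i-s|^j\le s$ for all $j\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix $x$. Put $\Delta=(\E_Tf(x^T)-f(x^T))/\sigma$, $c=1/(n\sigma)$ and $v=nsc^2=s/(n\sigma^2)$. By~\eqref{eq:martingale}, $\E\Delta=0$ and $\E\Delta^2\le v$. The $i$-th term of the martingale increases its fourth moment by at most $c^4\bigl(6(i-1)s^2+4s\sqrt{ns}+s\bigr)$. Since $ns\ge3$,
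\[
\E\Delta^4\le v^2\Bigl(3+\frac4{\sqrt{ns}}+\frac1{ns}\Bigr)\le6v^2 .
\]

Let $\tau=\pi^2v/4$. We claim that
\begin{equation}\label{eq:claim}
\E\log\bigl(\phi(z+\Delta)+6\tau\bigr)\ge\log\phi(z)\qquad\text{for }|z|<1 .
\end{equation}
Write $a=\sqrt{\phi(z)}$, $b=\sqrt{\phi(z+\Delta)}$, $\delta=b-a$, $A=a^2+6\tau$ and $B=b^2-a^2$. Since $\sqrt\phi$ is $(\pi/2)$-Lipschitz, $\E\delta^2\le\tau$ and $\E\delta^4\le6\tau^2$. Since $\phi'$ is $(\pi^2/2)$-Lipschitz and $\E\Delta=0$, we have $\E B\ge-\tau$. By the Cauchy--Schwarz inequality,
\[
\frac{B^2}{A+B}=\frac{\delta^2(2b-\delta)^2}{b^2+6\tau}\le4\delta^2+\frac{\delta^4}{6\tau},
\]
and the right side has mean at most $5\tau$. Therefore
\[
\E\frac1{A+B}=\frac1A-\frac{\E B}{A^2}+\frac1{A^2}\,\E\frac{B^2}{A+B}
\le\frac{a^2+12\tau}{(a^2+6\tau)^2}\le\frac1{a^2}.
\]
Jensen's inequality now gives~\eqref{eq:claim}.

Let $\tilde\phi$ be the probability density proportional to $(\phi(z)+6\tau)\exp\bigl(-(|z|-1)_+^2\bigr)$. Its normalizing constant is $1+6\tau(2+\sqrt\pi)\le e^{56v}$. For $|z|<1$ we also have $\E(|z+\Delta|-1)_+^2\le v$. Hence, for every real $z$,
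\[
\phi(z)\le\exp\bigl(57v+\E\log\tilde\phi(z+\Delta)\bigr).
\]
Set $z=(y-\E_Tf(x^T))/\sigma$. This shows that the density of the unrounded answer satisfies~\eqref{eq:def} with $\Lambda=57v$ and
\[
Q_T(y|x_T)=\sigma^{-1}\tilde\phi\bigl((y-f(x^T))/\sigma\bigr).
\]
Finally, integrate over each rounding cell and apply H\"older's inequality, as in the proof of post-processing. Only finitely many cells can occur, and any mass that $Q_T$ gives to the others can be moved to one of these.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Let $Q_T(y|x_T)=\Prob(\A(x^T)=y)$ for each fixed $T$, so that $W(y|x)=\E_TQ_T(y|x_T)$. Fix $x$ and $y$. By differential privacy, either these probabilities all vanish, or $g(T)=\log Q_T(y|x_T)$ satisfies~\eqref{eq:martingale} with $c=\epsilon$. In the second case, apply $e^t\le1+t+t^2$, valid for $|t|\le1$, to each term of the martingale. This gives
\[
W(y|x)=\E e^{g(T)}\le\exp\bigl(ns\epsilon^2+\E g(T)\bigr),
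\]
which is~\eqref{eq:def}.
\end{proof}

\end{document}
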